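# Sharp Limits of Least Favorable Distributions for Robust Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of the theory of robust classification rests on least favorable distributions: with two classes, the classifier designed for the worst attack is minimax against all attacks (Huber and Strassen, 1973). It has been unclear how much of this principle survives with $M$ classes. We compare the number of observations needed against an unknown attack with the number needed against the hardest *known* attack. Pairwise testing bounds their ratio by $O(\log M)$. We prove that its worst-case value is $\Theta(\log\log M)$. The lower bound holds for test-time perturbations, where every pair of classes satisfies the Huber–Strassen theorem exactly. Hence that theorem has no multiclass analogue, even up to constant factors. The upper bound holds for all compact convex classes of distributions on a finite alphabet, and against adversaries that react to past observations. The two bounds also match in their dependence on the error probability.

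## 1 Introduction

A classifier that works in an adversarial environment does not know the distribution of its input. Each class gives rise to a set of possible distributions, one for every attack. A standard way to handle this uncertainty is to find one *least favorable* distribution in each set and solve the resulting ordinary classification problem. This approach goes back to Huber (1965), and it underlies many recent characterizations of optimal adversarial risk (Bhagoji et al., 2019; Pydi and Jog, 2021).

We study this reduction when there are $M$ classes and the classifier receives $n$ perturbed examples from one of them, such as several readings of the same object. In statistics, this task is called robust multiple hypothesis testing. Our question is the following.

> Suppose that $m$ observations suffice against every attack that is announced in advance. How many are needed when the attack is not announced?

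Two cases are understood. For $m=1$, the minimax theorem shows that nothing is lost. For $M=2$, Huber and Strassen (1973) show that nothing is lost for a large family of models, which includes test-time perturbations. For two arbitrary convex classes, only a constant factor is lost (Birgé, 1984).

The closest work for general $M$ is that of Goldenshluger et al. (2015), who combine optimal pairwise tests and lose a factor of order $\log M$. To our knowledge, no better general bound was available, and it was not known whether the loss has to grow with $M$ at all. We determine the loss up to universal constants.

### 1.1 Our contributions

- We construct a test-time perturbation model in which $m$ observations defeat every announced attack, while error $\delta$ against an unannounced attack requires $\Omega\big(m\log\frac{\log M}{\delta}\big)$ observations (Theorem 4.1). The attack is fixed in advance and is applied independently to each example.
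- We give a classifier that uses $O\big(m\log\frac{\log M}{\delta}\big)$ observations for arbitrary convex classes (Theorem 3.1). It solves one convex program per observation and tolerates attacks that depend on the past. This improves the known dependence on $M$ exponentially.
- We determine the worst-case cost of stronger adversaries (Proposition 5.1). Reacting to the past can cost a factor $\Theta(\log\log M)$, and seeing the future can cost a factor $\Theta(\log M)$. With two classes, neither costs more than a constant.

### 1.2 Other related works

Fauß et al. (2021) survey least favorable distributions, including the difficulties that arise with more than two hypotheses. Fauß et al. (2020) describe minimax sequential tests through least favorable distributions that depend on the state of the test. Our classifier shares this feature. Recent finite-sample results for composite hypotheses concern two classes (Vallinayagam et al., 2026; Vera-Sigüenza and Esposito, 2026).

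For a single perturbed example, García Trillos et al. (2023) and Dai et al. (2023) characterize the optimal multiclass adversarial risk. Applied to $n$ examples, single-example duality yields a joint attack on the whole sample. It does not yield one distribution per class from which the examples are drawn independently.

Brandão et al. (2020) show that adaptivity does not change the error exponents for two convex classes. Blanc and Valiant (2025) relate adaptive and oblivious adversaries at a cost polynomial in the sample size and in the logarithm of the alphabet size.

### 1.3 Notations

We write $[M]=\{1,\dots,M\}$. Logarithms are natural unless a base is shown, and $c,C>0$ denote universal constants. The symbols $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ denote entropy, mutual information, relative entropy and total variation. The Hellinger affinity is $\rho(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. It is multiplicative over products and satisfies $\rho^2\le 1-\mathrm{TV}^2$. By Cauchy–Schwarz, every event $E$ satisfies

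$$\rho(P,Q)\le\sqrt{P(E)}+\sqrt{Q(E^c)}.\tag{1}$$

## 2 Preliminaries

**Convex Models.** A *convex model* consists of $M\ge2$ nonempty compact convex sets $\mathcal C_1,\dots,\mathcal C_M$ of distributions on a finite alphabet $\mathcal X$. None of our sample bounds depends on $|\mathcal X|$. A classifier is a possibly randomized map from $\mathcal X^n$ to $[M]$. Its error is the largest probability of a wrong answer, over all labels and all permitted attacks.

**Perturbation Models.** Under a test-time attack, a clean example is drawn from class $j$ and is replaced by a point of its perturbation set. Only the law of that set matters. We therefore describe class $j$ by a random nonempty set $S\subseteq\mathcal X$, and let $\mathcal C_j$ contain the laws of all possibly randomized selections $X\in S$. We call the resulting convex model a *perturbation model*.

Equivalently, $\mathcal C_j$ consists of the distributions dominated by the set function $E\mapsto\mathbb P(S\cap E\ne\emptyset)$. This function is a 2-alternating capacity. The theorem of Huber and Strassen (1973) therefore gives every pair of classes a pair of distributions that is least favorable at all sample sizes.

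**Sample Complexities.** We measure the difficulty of an announced attack as follows.

**Definition 2.1.** The *least favorable sample complexity* $n_{\rm lf}$ is the smallest $n$ with the following property. For every tuple $(P_1,\dots,P_M)\in\mathcal C_1\times\dots\times\mathcal C_M$, some classifier has error at most $1/4$ under each $P_j^{\otimes n}$.

Here the classifier may depend on the tuple. In the next definition it may not.

**Definition 2.2.** Let $j$ denote the true label. We write $n_{\rm iid}(\delta)$, $n_{\rm seq}(\delta)$ and $n_{\rm off}(\delta)$ for the smallest sample size at which one classifier has error at most $\delta$ against the following adversaries, respectively.

- A *static* adversary chooses $P\in\mathcal C_j$, and the observations are i.i.d. from $P$.
- A *sequential* adversary chooses the conditional law of $X_t$ from $\mathcal C_j$, given $X_1,\dots,X_{t-1}$.
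- In a perturbation model, an *offline* adversary sees i.i.d. sets $S_1,\dots,S_n$ and then chooses all $X_t\in S_t$.

These definitions give $n_{\rm lf}\le n_{\rm iid}(1/4)$ and $n_{\rm iid}\le n_{\rm seq}\le n_{\rm off}$.

**Two Classes.** We use the following classical result, whose short proof is in Appendix A.

**Theorem 2.3** (Birgé, 1984; Goldenshluger et al., 2015). *Let $j\neq k$, and suppose that $r>\rho(P,Q)$ for all $P\in\mathcal C_j$ and $Q\in\mathcal C_k$. Then there is a function $\phi_{jk}=-\phi_{kj}$ on $\mathcal X$ such that, for all these $P$ and $Q$,*

$$\mathbb E_P e^{-\phi_{jk}}\le r,\qquad \mathbb E_Q e^{-\phi_{kj}}\le r.$$

For two classes, the largest affinity therefore determines the sample complexity up to constants. With many classes it does not.

**Example 2.4.** Consider two models without an adversary. In the first, an observation shows the label with probability $1/2$ and is otherwise blank. In the second, it shows a set containing the label and, independently, each other label with probability $1/2$. All pairwise affinities equal $1/2$ in both models. Two observations suffice in the first, whereas the second requires $\Theta(\log M)$.

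Thus the hardest pair of distributions can underestimate the difficulty by a factor $\log M$. The appropriate benchmark is the hardest tuple, which is what $n_{\rm lf}$ measures.

## 3 A Classifier from Convex Programs and a Sample Complexity Upper Bound

Our classifier keeps a belief about the label and recomputes a least favorable tuple before each observation. Let

$$\mathcal W=\{w:\ w(j,x)=\pi_jP_j(x),\ \pi\text{ a distribution on }[M],\ P_j\in\mathcal C_j\}.$$

This set is compact and convex. For a nonnegative array $w$, define

$$\Phi(w)=\sum_{j,x}w(j,x)\log\frac{\sum_k w(k,x)}{w(j,x)}.$$

The function $\Phi$ is continuous and concave, and it equals $H(J\mid X)$ when $w$ is the law of $(J,X)$. We write $w+\kappa$ for the array obtained by adding $\kappa$ to every entry.

> **Algorithm 1: Classification by recomputed least favorable distributions**
>
> **Input:** The model, an integer $m\ge n_{\rm lf}$, and $\delta\in(0,1/4]$.
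>
> **Setup:** Let $\eta=3/(4m)$ and $s=\lceil\log_2\frac{\log M}{\delta}\rceil$. Choose $\kappa>0$ such that $\Phi(w+\kappa)\le\Phi(w)+\eta/20$ on $\mathcal W$. Let $q_0$ be uniform on $[M]$.
>
> **Step 1:** For $t=1,\dots,2ms$, solve
> $$\widehat w_t\in\arg\max_{w\in\mathcal W}\Big\{\Phi(w+\kappa)+(1-\eta)\sum_{j,x}w(j,x)\log q_{t-1}(j)\Big\}.$$
> Observe $X_t$ and set $q_t(j)\propto\widehat w_t(j,X_t)+\kappa$.
>
> **Step 2:** Form the list $\mathcal L=\{j:\ q_{2mi}(j)\ge e^{-4}\text{ for some }0\le i\le s\}$.
>
> **Step 3:** Take $\lceil 8m\log(110(s+1)/\delta)\rceil$ further observations. Output the label $j\in\mathcal L$ for which $\sum_t\phi_{jk}(X_t)>0$ on these observations, for all $k\in\mathcal L\setminus\{j\}$. If there is none, output any label.

Step 3 uses Theorem 2.3 with $r=e^{-1/(8m)}$, which Lemma 6.1 justifies.

**Theorem 3.1.** *For every convex model and every $\delta\in(0,1/4]$, Algorithm 1 has error at most $\delta$ against sequential adversaries. Consequently,*

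$$n_{\rm iid}(\delta)\le n_{\rm seq}(\delta)\le C\,n_{\rm lf}\log\frac{\log M}{\delta}.$$

The number of classes and the confidence level contribute additively. Each program has $M|\mathcal X|$ variables, whatever the sample size.

**Comparisons to Goldenshluger et al. (2015).** Their pairwise construction amounts here to running a tournament as in Step 3 on all $M$ labels. It uses $O(n_{\rm lf}\log(M/\delta))$ observations. Steps 1 and 2 reduce the number of labels to $O\big(\log\frac{\log M}{\delta}\big)$ before any union bound is taken. Example 2.4 shows that an analysis based on the hardest pair cannot give this improvement.

**Proof Sketch.** Full details are in Section 6.1.

*Step 1: One observation is informative.* If every tuple can be classified from $m$ observations, then one observation removes about a $1/m$ fraction of the entropy of the label. This holds under every law in $\mathcal W$.

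*Step 2: The least favorable update works for every attack.* First-order optimality transfers this decrease from $\widehat w_t$ to each label and each distribution in its class. The quantity $\log(1/q_t(j))$ then falls from $\log M$ to a constant in $O(m\log\log M)$ steps.

## 4 Minimax Lower Bounds

One might hope to remove the factor $\log\log M$ by using the same observations at every stage of Algorithm 1. Our main result shows that no classifier can remove it, even against a static adversary.

**Theorem 4.1.** *For all integers $M\ge2$ and $m\ge1000$, there is a perturbation model with $M$ classes such that $n_{\rm lf}\le m$ and, for every $\delta\in(0,1/4]$,*

$$n_{\rm iid}(\delta)\ge c\,m\log\frac{\log M}{\delta}.$$

Together with Theorem 3.1, this gives

$$\sup_{n_{\rm lf}\le m}n_{\rm iid}(\delta)=\Theta\Big(m\log\frac{\log M}{\delta}\Big).$$

The supremum may be taken over either convex models or perturbation models with $M$ classes.

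The proof uses the following *deletion model*. Let $K$ be the smallest power of two with $K\ge M$. An example from class $j$ is generated as follows.

1. Draw an $M\times M$ matrix $\xi$ with i.i.d. entries, uniform on $\{0,1/K,\dots,(K-1)/K\}$.
2. Form a set $B\ni j$ by including each $k\ne j$ independently with probability $\xi_{jk}$.
3. The adversary sees $(j,\xi,B)$ and chooses a set $A$ with $j\in A\subseteq B$.
4. The classifier observes $(\xi,A)$.

The adversary would like to keep the same wrong labels in many observations. However, it can rarely keep a label $k$ when $\xi_{jk}$ is small, and this leaves a trace in row $j$. The next two lemmas show that the trace can be exploited when the attack is announced, and can be hidden when it is not.

**Lemma 4.2.** *In the deletion model, for every tuple $(P_j\in\mathcal C_j)_{j\in[M]}$, maximum likelihood has error at most $1/16$ with $250$ observations.*

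**Lemma 4.3.** *Let $L\ge1$ be an integer with $\log_2M\ge2^{9L}$. In the deletion model, there is a prior on labels and static attacks under which every classifier that uses $L$ observations errs with probability at least $3/4$.*

**Comparisons to Huber and Strassen (1973).** Their theorem gives $n_{\rm iid}(1/4)=n_{\rm lf}$ for every perturbation model with two classes. Theorem 4.1 keeps their assumption on the classes and rules out even a constant-factor version for general $M$. It also limits a common method for proving lower bounds: any argument that fixes one distribution per class can miss the answer by a factor $\log\log M$.

**Proof Sketch.** Full details are in Sections 6.2–6.4.

*Step 1: Announced attacks.* Fix a set $U$ of competing labels. If few of them lie in $A$, most are eliminated at once. If many do, the entries of $\xi$ indexed by $A\cap U$ eliminate most of them. Hence only polynomially many classes have affinity above any given level, and a union bound applies.

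*Step 2: Unannounced attacks.* The adversary secretly divides the wrong labels into groups and keeps each group at its own rate. Labels kept at a high rate remain confusable with the truth. They are hidden among a much larger group kept at a lower rate, which is hidden in turn. The trace in $\xi$ is undetectable without knowledge of the groups. Each further observation calls for one further group, which multiplies $\log M$ by a constant.

## 5 Comparing Static, Sequential and Offline Adversaries

Theorem 3.1 implies that a sequential adversary costs at most a factor $O(\log\log M)$ more than a static one. This factor is also attained, and an offline adversary can cost exponentially more.

**Proposition 5.1.** *Let $M\ge65$.*

- *(a) Some perturbation model has $n_{\rm iid}(1/4)\le2$ and $n_{\rm seq}(1/4)>\log_3\log_{64}(M-1)$.*
- *(b) Some perturbation model has $n_{\rm seq}(1/4)\le2$ and $n_{\rm off}(1/4)>\log_4\frac{M-1}2$.*
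- *(c) Every perturbation model has $n_{\rm off}(\delta)\le\lceil8n_{\rm lf}\log(M/\delta)\rceil$.*

The classical factor $\log M$ is therefore the correct worst-case answer for an adversary that sees the future.

Particular models can behave better than the worst case. For Huber's contamination model, the loss is bounded independently of $M$.

**Proposition 5.2.** *If $\mathcal C_j=\{(1-\varepsilon)P_j+\varepsilon Q:\ Q\text{ arbitrary}\}$ for every $j$, then $n_{\rm seq}(1/4)\le C\,n_{\rm lf}\log(2n_{\rm lf})$.*

We do not determine whether a constant factor suffices for contamination, or for Gaussian classes with norm-bounded perturbations.

## 6 Proofs and further details

This section proves the two main theorems. The remaining proofs are in the appendices.

### 6.1 Proof of Theorem 3.1

We first record two consequences of $m\ge n_{\rm lf}$.

**Lemma 6.1.** *Every law of $(J,X)$ in $\mathcal W$ satisfies*

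$$H(J\mid X)\le(1-\eta)H(J)+0.93\,\eta.$$

*Moreover, $\rho(P,Q)<e^{-1/(8m)}$ whenever $P\in\mathcal C_j$, $Q\in\mathcal C_k$ and $j\ne k$.*

*Proof.* Write the law as $\pi_jP_j(x)$. Apply the classifier for this tuple to $m$ observations that are i.i.d. given $J$. Call its output $\widehat J$, and let $\widehat\pi$ be the law of $\widehat J$. Data processing on the event $\{\widehat J=j\}$ gives

$$\mathrm{KL}\big(\mathrm{law}(\widehat J\mid J=j)\,\|\,\widehat\pi\big)\ge\tfrac34\log(1/\widehat\pi_j)-\log2.$$

Average over $\pi$ and use $\sum_j\pi_j\log(1/\widehat\pi_j)\ge H(J)$. Conditional independence of the observations then yields

$$m\,I(J;X)\ge I(J;\widehat J)\ge\tfrac34H(J)-\log2.$$

The first claim follows because $\frac43\log2<0.93$.

For the second claim, extend $P,Q$ to a tuple. Its classifier shows that $\mathrm{TV}(P^{\otimes m},Q^{\otimes m})\ge1/2$. Hence $\rho(P,Q)^{2m}\le3/4<e^{-1/4}$. ∎

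The next lemma applies first-order optimality at a least favorable point. Two-class versions of this argument appear in Goldenshluger et al. (2015) and Dan et al. (2020). The use of entropy follows the robust Bayes principle of Grünwald and Dawid (2004). Choosing each belief update by a one-step optimization is also the idea of exploration by optimization (Lattimore and György, 2021).

**Lemma 6.2.** *Let $j$ be the true label, $Z_t=\log(1/q_t(j))$, and $\mathcal F_t=\sigma(X_1,\dots,X_t)$. Against every sequential adversary,*

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le(1-\eta)Z_{t-1}+\eta.$$

*Proof.* Condition on $\mathcal F_{t-1}$ and write $\widehat w=\widehat w_t$. Define

$$g(k,x)=\log\frac{\sum_i(\widehat w(i,x)+\kappa)}{\widehat w(k,x)+\kappa},\qquad h(k,x)=(1-\eta)\log\frac1{q_{t-1}(k)}.$$

The gradient of the objective at $\widehat w$ is $g-h$. Since $\mathcal W$ is convex, every $w\in\mathcal W$ satisfies

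$$\langle w,g-h\rangle\le\langle\widehat w,g-h\rangle.$$

Because $g\ge0$,

$$\langle\widehat w,g\rangle\le\langle\widehat w+\kappa,g\rangle=\Phi(\widehat w+\kappa)\le\Phi(\widehat w)+\eta/20.$$

Also, $\langle\widehat w,h\rangle\ge(1-\eta)H_{\widehat w}(J)$. Lemma 6.1 now gives $\langle w,g-h\rangle\le\eta$.

Take $w$ to put all its mass on label $j$, with the conditional law of $X_t$ as the law of the observation. Since $Z_t=g(j,X_t)$, this is the claim. ∎

*Proof of Theorem 3.1.* We have $(1-\eta)^{2m}\le e^{-3/2}<1/4$. Iterating Lemma 6.2 gives

$$\mathbb E[Z_{t+2m}\mid\mathcal F_t]\le Z_t/4+1,$$

which is at most $Z_t/2$ when $Z_t>4$.

Let $G_i$ be the event that $Z_0,Z_{2m},\dots,Z_{2mi}$ all exceed $4$. By induction, $\mathbb E[Z_{2mi}\mathbf 1_{G_i}]\le2^{-i}\log M$. Therefore

$$\mathbb P(j\notin\mathcal L)=\mathbb P(G_s)\le 2^{-s}(\log M)/4\le\delta/4.$$

The list has at most $e^4(s+1)\le55(s+1)$ labels. Let $N$ be the number of observations in Step 3, and condition on the earlier observations. For each $k\ne j$, successive conditioning and Theorem 2.3 give

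$$\mathbb P\Big(\sum_t\phi_{jk}(X_t)\le0\Big)\le\mathbb E\,e^{-\sum_t\phi_{jk}(X_t)}\le e^{-N/(8m)}\le\frac{\delta}{110(s+1)}.$$

A union bound over the list shows that the total error is at most $\delta/4+\delta/2$. Finally, $2ms+N\le Cm\log\frac{\log M}\delta$. ∎

### 6.2 Proof of Lemma 4.2

The main step bounds the number of classes that can be close to one distribution.

**Lemma 6.3.** *In the deletion model, let $P$ belong to any class, and let $U\subseteq[M]$ have size $u\ge1$. Then some $j\in U$ satisfies $\rho(P,Q)\le4u^{-1/24}$ for all $Q\in\mathcal C_j$.*

*Proof.* Choose the integer $a\ge0$ with $4^{6a}\le u<4^{6(a+1)}$, and put $\tau=4^{-a}$. Then $\tau$ is a multiple of $1/K$, and

$$\sqrt\tau\le2u^{-1/12},\qquad 1/\tau\le u^{1/6}.$$

For $j,k\in U$, let $Y_{jk}=\mathbf 1\{\xi_{jk}<\tau\}$. The adversary cannot change $\xi$, so these variables are i.i.d. Bernoulli$(\tau)$ under every distribution in the model. Define

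$$D_j=\sum_{k\in A\cap U}Y_{jk},\qquad E_j=\{j\in A,\ D_j\le\tau^{3/2}u\}.$$

We first show that $E_j$ is likely under every $Q\in\mathcal C_j$. Under such a distribution, $j\in A\subseteq B$. For $k\ne j$, the event $\{k\in B,\ \xi_{jk}<\tau\}$ has probability at most $\tau^2$. Thus $\mathbb E_QD_j\le1+\tau^2u\le2\tau^2u$, and Markov's inequality gives

$$Q(E_j^c)\le2\sqrt\tau\le4u^{-1/12}.\tag{2}$$

Next we show that few of the events $E_j$ hold at once. Let $V=\{j\in U:E_j\text{ holds}\}$, and let $W$ be the matrix with entries $Y_{jk}-\tau$. Since $V\subseteq A\cap U$,

$$\tau|V|^2-|V|\,\|W\|_{\rm op}\le\sum_{j,k\in V}Y_{jk}\le\sum_{j\in V}D_j\le|V|\,\tau^{3/2}u.$$

Hence $|V|\le\sqrt\tau\,u+\|W\|_{\rm op}/\tau$, however $A$ depends on $\xi$.

The entries of $W$ are independent, centered and bounded by one. So $\mathbb E[W_{jk}W_{jk'}W_{j'k}W_{j'k'}]$ vanishes unless $j=j'$ or $k=k'$. It follows that

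$$\mathbb E\|W\|_{\rm op}^4\le\mathbb E\operatorname{tr}\big((W^TW)^2\big)\le2u^3.$$

Therefore

$$\frac1u\sum_{j\in U}P(E_j)=\frac{\mathbb E_P|V|}u\le\sqrt\tau+\frac{2u^{-1/4}}\tau\le4u^{-1/12}.$$

Choose $j\in U$ with $P(E_j)\le4u^{-1/12}$, and apply (1) and (2). ∎

*Proof of Lemma 4.2.* Fix the true label $i$. Arrange the affinities $\rho(P_i,P_j)$, for $j\ne i$, in decreasing order $\rho_1\ge\dots\ge\rho_{M-1}$. Lemma 6.3, applied to the first $u$ labels in this order, gives $\rho_u\le4u^{-1/24}$.

For $j\neq i$, we also have $P_j(j\in A)=1$ and $P_i(j\in A)\le\mathbb E\xi_{ij}\le1/2$. So (1) gives $\rho_u\le2^{-1/2}$.

With $n$ observations, the probability that $j$ has likelihood at least that of $i$ is at most $\rho(P_i,P_j)^n$. For $n=250$, the error is therefore at most

$$\sum_u\rho_u^{202}\rho_u^{48}\le2^{-101}\,4^{48}\sum_{u\ge1}u^{-2}\le\frac1{16}.\qquad∎$$

### 6.3 Proof of Lemma 4.3

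We begin with the sizes and rates of the hidden groups. Set

$$b=2^{24L},\qquad b_\ell=b^{\,8^{L-\ell}}\quad(0\le\ell\le L).$$

Let $\mu$ be the measure that puts mass $b_\ell^{2\ell+1}$ at the point $b_\ell^{-2}$, for each $\ell$. Write $\mu_v=\int p^v\,d\mu(p)$.

**Lemma 6.4.** *The atoms of $\mu$ are multiples of $1/K$ and are at most $b^{-2}$. Moreover,*

$$\mu_0\le M-1,\qquad\mu_L\ge b,\qquad\frac{\mu_{v+1/2}^2}{\mu_v}\le\frac{(L+1)^2}{\sqrt b}\quad(v=0,1,\dots,L).$$

*Proof.* We have $\log_2b_0^2=48L\,8^L\le2^{9L}$, so $b_0^2\le M\le K$. Every $b_\ell$ is a power of two between $b$ and $b_0$, which proves the first sentence. Since $(2\ell+1)8^{-\ell}\le1$, we get $\mu_0\le(L+1)b_0\le b_0^2-1\le M-1$.

For an integer $0\le v\le L$, the atom with $\ell=v$ gives $\mu_v\ge b_v\ge b$. On the other hand,

$$\mu_{v+1/2}=\sum_{\ell=0}^Lb_\ell^{2(\ell-v)}.$$

The terms with $\ell\le v$ are at most one. The term with $\ell=v+i$, for $i\ge1$, equals $b_v^{2i\cdot8^{-i}}\le b_v^{1/4}$. Hence $\mu_{v+1/2}\le(L+1)b_v^{1/4}$, and the last inequality follows. ∎

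*Proof of Lemma 4.3.* We define the prior, show that the matrices carry almost no information, and then bound the success probability without them.

**The prior.** Let $\nu$ be the probability measure obtained from $\mu/(M-1)$ by placing the missing mass at zero. Draw the label $j$ uniformly, and draw $p_k\sim\nu$ independently for $k\ne j$. These rates stay fixed across all observations.

On each example, the attack treats the labels $k\in B\setminus\{j\}$ independently. It deletes $k$ if $\xi_{jk}<p_k$, and otherwise keeps it with probability $p_k/\xi_{jk}$. The ratio is defined because $k\in B$ forces $\xi_{jk}>0$. For fixed $(j,p)$ this is a static attack, and

$$\mathbb P(k\in A\mid\xi,p)=p_k\,\mathbf 1\{\xi_{jk}\ge p_k\}.\tag{3}$$

Let $R_j$ be the law of $L$ observations given $j$, averaged over $p$. For each $k$, let $a_k\in\{0,1\}^L$ record which of the observed sets contain $k$. Let $z_k$ list the $L$ observed values of $\xi_{jk}$. Under $R_j$, the pairs $(a_k,z_k)$ with $k\ne j$ are i.i.d., and they are independent of all the other matrix entries.

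Let $N_j$ be the law under which the sets have the same joint distribution as under $R_j$, but the matrices are uniform and independent of the sets.

**The matrices carry almost no information.** Consider one pair $(a,z)$ with rate $p$. Since $p$ is a multiple of $1/K$, (3) shows that, given $p$, the coordinates of $a$ are independent Bernoulli variables with mean $\bar p=p(1-p)$.

Put $f_p(y)=p-\mathbf 1\{y<p\}$. Under the uniform law, $f_p$ has mean zero and second moment at most $p$. Given $(p,a)$, the coordinates of $z$ are independent. By (3), the density of $z_t$ with respect to the uniform law is

$$1+\frac{f_p}{1-p}\quad\text{if }a_t=1,\qquad\qquad1-\frac{p\,f_p}{1-\bar p}\quad\text{if }a_t=0.$$

Both coefficients of $f_p$ have absolute value at most $2$. By Cauchy–Schwarz, the inner product of the densities for two rates $p,p'$ lies in $[0,\,1+4\sqrt{pp'}]$.

We now use the second-moment method for mixtures (Ingster and Suslina, 2003). Let $\chi^2$ be the chi-square divergence of the law of $(a,z)$ under $R_j$ from its law under $N_j$. Let $p,p'$ be independent draws from the posterior of the rate given $a$. Expanding the square of the likelihood ratio gives

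$$\chi^2\le\mathbb E\big(1+4\sqrt{pp'}\big)^L-1\le8L\,\mathbb E\sqrt{pp'}.\tag{4}$$

The last step uses $4Lb^{-2}\le1$ and $e^x-1\le2x$ on $[0,1]$. By Bayes' rule,

$$\mathbb E\sqrt{pp'}=\sum_{a\in\{0,1\}^L}\frac{\big(\int\sqrt p\;\mathbb P(a\mid p)\,d\nu(p)\big)^2}{\int\mathbb P(a\mid p)\,d\nu(p)}.$$

If $a$ has $v$ ones, then $\mathbb P(a\mid p)=\bar p^{\,v}(1-\bar p)^{L-v}$. On the support of $\mu$ we have $(1-p)^L\ge1/2$, so

$$p^v/2\le\mathbb P(a\mid p)\le p^v.\tag{5}$$

The atom of $\nu$ at zero adds nothing to the numerators and can only increase the denominators. Lemma 6.4 therefore gives

$$(M-1)\,\mathbb E\sqrt{pp'}\le2^{L+1}(L+1)^2\,b^{-1/2}.$$

Relative entropy is additive over the $M-1$ pairs, and it is at most $\chi^2$ for each pair. By (4), together with $2L\le 2^L$ and $L+1\le 2^L$,

$$\mathrm{KL}(R_j\|N_j)\le16L\,2^L(L+1)^2\,2^{-12L}\le8\cdot2^{-8L}\le\frac1{32}.$$

Pinsker's inequality yields $\mathrm{TV}(R_j,N_j)\le1/8$.

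**The sets alone do not identify the label.** Let $F=\{k:a_k=(1,\dots,1)\}$, and let $\alpha$ be the probability that a given wrong label lies in $F$. By (5) and Lemma 6.4, $(M-1)\alpha\ge\mu_L/2\ge b/2$.

Under $N_j$, the vector $a_j$ consists of ones and the other vectors are i.i.d. The likelihood of the data is thus the same for all $j\in F$, and it is zero for $j\notin F$. So the posterior of the label is uniform on $F$. Since $|F|-1$ is Binomial$(M-1,\alpha)$, every classifier succeeds with probability at most

$$\mathbb E\frac1{|F|}=\frac{1-(1-\alpha)^M}{M\alpha}\le\frac2b.$$

Under the laws $R_j$, the success probability is therefore at most $2/b+1/8\le1/4$. ∎

### 6.4 Proof of Theorem 4.1

Put $\lambda=500/m\le1/2$ and add a blank symbol to the alphabet. With probability $1-\lambda$, the perturbation set contains only this symbol. Otherwise the example follows the deletion model. This is again a perturbation model, and the positions of the blanks are independent of the label and the attack.

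Among $m$ observations, the number that are not blank has mean $500$ and variance at most $500$. By Chebyshev's inequality, it is below $250$ with probability at most $1/125$. Lemma 4.2 then gives $n_{\rm lf}\le m$.

Now suppose that a classifier has error at most $\delta\le1/4$ with $n$ observations. All of them are blank with probability $(1-\lambda)^n\ge e^{-2\lambda n}$. On that input, some label is returned with probability at most $1/2$. Hence $2\lambda n\ge\log\frac1{2\delta}$.

Let $L=\lfloor\frac19\log_2\log_2M\rfloor$, and suppose that $L\ge1$ and $2\lambda n\le L$. By Markov's inequality, with probability at least $1/2$, at most $L$ observations are not blank. Lemma 4.3 then forces an error of at least $3/8$, which is a contradiction. Thus

$$n\ge\frac m{1000}\max\Big\{L,\ \log\frac1{2\delta}\Big\}.$$

The theorem follows because $\log\frac1{2\delta}\ge\log2$ and $\log\frac{\log M}\delta\le9(L+1)+2\log\frac1{2\delta}$. ∎

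## References

Bhagoji, A. N., Cullina, D., and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.

Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probability and Mathematical Statistics*, 3.

Blanc, G. and Valiant, G. (2025). Adaptive and oblivious statistical adversaries are equivalent. *STOC*.

Brandão, F. G. S. L., Harrow, A. W., Lee, J. R., and Peres, Y. (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Transactions on Information Theory*, 66.

Dai, S., Ding, W., Bhagoji, A. N., Cullina, D., Zhao, B. Y., Zheng, H., and Mittal, P. (2023). Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. arXiv:2302.10722.

Dan, C., Wei, Y., and Ravikumar, P. (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*.

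Fauß, M., Zoubir, A. M., and Poor, H. V. (2020). Minimax optimal sequential hypothesis tests for Markov processes. *Annals of Statistics*, 48.

Fauß, M., Zoubir, A. M., and Poor, H. V. (2021). Minimax robust detection: Classic results and recent advances. *IEEE Transactions on Signal Processing*, 69.

García Trillos, N., Jacobs, M., and Kim, J. (2023). The multimarginal optimal transport formulation of adversarial multiclass classification. *Journal of Machine Learning Research*, 24.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9.

Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32.

Huber, P. J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36.

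Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Lattimore, T. and György, A. (2021). Mirror descent and the information ratio. *COLT*.

Pydi, M. S. and Jog, V. (2021). The many faces of adversarial risk. *NeurIPS*.

Vallinayagam, S., Pensia, A., and Jog, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

Vera-Sigüenza, E. and Esposito, A. R. (2026). Finite sample bounds for composite hypothesis testing. arXiv:2608.28068.

## A Proof of Theorem 2.3

By compactness, there is a $\gamma>0$ such that

$$G(P,Q):=\sum_x\sqrt{(P(x)+\gamma)(Q(x)+\gamma)}\le r$$

on $\mathcal C_j\times\mathcal C_k$. Let $(\widehat P,\widehat Q)$ maximize $G$, and set $\phi_{jk}=\frac12\log\frac{\widehat P+\gamma}{\widehat Q+\gamma}$. At the maximizer, the gradient of $G$ in its first argument is $\frac12e^{-\phi_{jk}}$. First-order optimality gives, for every $P\in\mathcal C_j$,

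$$\mathbb E_Pe^{-\phi_{jk}}\le\mathbb E_{\widehat P}e^{-\phi_{jk}}\le G(\widehat P,\widehat Q)\le r.$$

The argument for $Q$ is symmetric. ∎

## B Proof of Proposition 5.1

**Part (a).** Under label $j$, draw independent uniform variables $\omega_k\in[0,1]$ for $k\ne j$. The adversary may choose any set $A\ni j$ with $\sum_{k\in A\setminus\{j\}}\omega_k\le1/8$. Only $A$ is observed.

For a static attack, let $p_k=\mathbb P(k\in A)$. Then $\mathbb E[\omega_k\mathbf 1\{k\in A\}]\ge\int_0^{p_k}y\,dy=p_k^2/2$, so $\sum_{k\ne j}p_k^2\le1/4$. Two observations thus intersect in exactly $\{j\}$ with probability at least $3/4$.

For the sequential attack, let $L=\lfloor\log_3\log_{64}(M-1)\rfloor$. The case $L=0$ is immediate, so assume $L\ge1$ and put $u_t=64^{3^{L-t}}$. Let $U_0$ be a uniformly random set of $u_0$ wrong labels. At time $t$, let $U_t$ consist of the $u_t$ labels of $U_{t-1}$ with the smallest current values of $\omega_k$. The expected sum of these values is

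$$\sum_{i=1}^{u_t}\frac i{u_{t-1}+1}\le\frac{u_t^2}{u_{t-1}}=\frac1{u_t}.$$

The adversary shows $\{j\}\cup U_t$ when this is permitted, and $\{j\}$ otherwise. By Markov's inequality, all of the first $L$ choices are permitted except with probability $\sum_{t=1}^L8/u_t\le1/4$.

Given $j$, the chain $(\{j\}\cup U_t)_{1\le t\le L}$ is uniform among the chains with these sizes whose last set contains $j$. For a uniform label, the posterior given this chain is therefore uniform on its last set, which has $65$ elements. Every classifier with $L$ observations succeeds with probability at most $1/65+1/4<3/4$.

**Part (b).** Under label $j$, let $B$ contain each $k\ne j$ independently with probability $1/4$. The adversary may show $\{j\}$, or $\{j,k\}$ for some $k\in B$.

Against a sequential adversary, two observations intersect in $\{j\}$ unless the wrong label in the first is available again in the second. This has probability at most $1/4$.

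Now let $1\le n\le\log_4\frac{M-1}2$. Some wrong label is available in all $n$ examples with probability $1-(1-4^{-n})^{M-1}\ge1-e^{-2}$. An offline adversary picks such a label $k$ uniformly and always shows $\{j,k\}$. By symmetry, this output is equally likely under $j$ and under $k$. The error is therefore at least $(1-e^{-2})/2>1/4$.

**Part (c).** Take $\phi_{jk}$ from Theorem 2.3 with $r=e^{-1/(8n_{\rm lf})}$. The selection that maximizes $e^{-\phi_{jk}}$ over $S$ has its law in $\mathcal C_j$. So $\mathbb E\max_{x\in S}e^{-\phi_{jk}(x)}\le r$ under label $j$.

By independence of the sets and Markov's inequality, an offline adversary can make $\sum_t\phi_{jk}(X_t)\le0$ with probability at most $r^n$. A union bound over $k$ finishes the proof. ∎

## C Proof of Proposition 5.2

Assume $m=n_{\rm lf}<\infty$. Then $\varepsilon<1/2$, since otherwise any two classes would share a distribution. A sequential attack can be simulated by independent coins that mark each observation as clean with probability $1-\varepsilon$. The clean observations are then i.i.d. from $P_j$.

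Take $100m$ observations. By Chebyshev's inequality, fewer than $2m$ are clean with probability at most $25m/(48m)^2\le1/16$. Run the classifier for $(P_1,\dots,P_M)$ on every subset of $m$ observations, with independent internal randomness, and collect the outputs. This list has at most $2^{100m}$ labels.

When at least $2m$ observations are clean, the first two blocks of $m$ clean observations give independent runs. Both fail with probability at most $1/16$. So the list contains $j$ with probability at least $7/8$.

If the list has one label, output it. Otherwise, apply Theorem 3.1 to the listed classes, with fresh observations and $\delta=1/8$. This uses $O(m\log(2m))$ observations, and the total error is at most $1/4$. ∎
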